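# Model Pursuit in Ultrahigh-Dimensional Additive Hazards Models Confounded by an Unobserved Ergodic Diffusion

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Additive hazards regression; Model pursuit; Ultrahigh-dimensional censored data; Unmeasured confounding; Variable selection.

*MSC 2010:* Primary 62N01, 62N02; secondary 62G20

*Abstract:* We study an additive hazards model with bounded effects of baseline covariates, in which the hazard also depends on a process that is never observed. This process is reversible and time-homogeneous, with unknown dynamics. It is either an irreducible finite Markov chain or a uniformly elliptic reflecting diffusion in a $d$-dimensional cube. The covariates may depend on its initial state in any way, even deterministically, but they act neither on its dynamics nor directly on censoring. We prove that the covariate effects are identified from any fixed follow-up period, without instruments, negative controls or baseline overlap. Let $r_n$ be the usual sieve rate of the unconfounded problem. An estimator defined by exhaustive search attains $r_n$ up to a logarithmic factor for a finite chain. For $d=1$ it attains $r_n^a$, where $a>0$ tends to one as the follow-up period lengthens. Under sparsity, smoothness, restricted eigenvalue and signal strength conditions, it separates null, linear and nonlinear effects among exponentially many covariates. For $d\ge3$ the estimator remains consistent, but no estimator has a uniform polynomial rate. For $d=2$ we obtain a polynomial rate when the baseline failure and censoring laws are known.

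## 1. INTRODUCTION

Survival studies often record far more covariates than subjects, and the analyst must decide which covariates affect the hazard and in what form. The additive hazards model of Lin & Ying (1994) expresses these effects as risk differences. Its sparse high-dimensional theory was developed by Lin & Lv (2013), and Hou, Bradic, & Xu (2023) treated many measured confounders. Methods that choose the form of each effect were proposed by Zhang, Cheng, & Liu (2011) for mean regression and by Honda & Yabe (2017) for Cox models. Liu et al. (2021) combined the two problems. Their penalized sieve method labels each covariate of an ultrahigh-dimensional additive hazards model as unimportant, linear or nonlinear.

These labels describe effects only if the risk factors related to the covariates have all been recorded. The model of Liu et al. (2021) admits risk factors that move in time, whereas their cirrhosis data consist of baseline measurements. If the hazard is driven by an evolving and unrecorded state of health, a baseline marker of that state can look important without having any effect (Example 1 below). Existing remedies use instruments (Tchetgen Tchetgen et al., 2015; Martinussen et al., 2017), negative controls (Li et al., 2024) or, in linear regression, confounding that is spread over many covariates (Ćevid, Bühlmann, & Meinshausen, 2020). Sensitivity analysis dispenses with such information but returns bounds (Baitairian et al., 2026).

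Unobserved random processes have a long history in survival analysis; see Yashin & Manton (1997) and Botosaru (2020). The fact closest to our work is classical: the hazard generated by a suitably ergodic process tends to a limit that does not depend on the starting point (Aalen & Gjessing, 2001; Steinsaltz & Evans, 2007). Confounding through the starting point therefore fades as time tends to infinity. Over a fixed follow-up period, however, it leaves a bias that does not decrease with the sample size. We ask whether this bias can be removed, and at what cost. We are not aware of an earlier answer.

Throughout, the covariates are measured at baseline and all effects are bounded. The hidden process is a reversible irreducible finite chain or a reversible uniformly elliptic diffusion in a $d$-dimensional cube. The covariates act neither on its dynamics nor directly on censoring. In this setting we make three contributions.

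First, the effects are identified from any follow-up period. The baseline hazard, the hidden dynamics, the effect of the hidden state, and the joint law of its initial value and the covariates may all be unknown.

Second, confounding by a one-dimensional diffusion costs at most a constant factor in the exponent of the convergence rate. The factor is $1-O(\tau^{-2})$ for a follow-up period of length $\tau$. Under sparsity, smoothness, restricted eigenvalue and signal strength conditions, model pursuit is then consistent with exponentially many covariates. The estimator is an exhaustive search that uses bounds on the model constants.

Third, the dimension of the hidden process is decisive. Uniform polynomial rates are possible for $d\le1$ and impossible for $d\ge3$. When the baseline failure and censoring laws are known, they are possible exactly for $d\le2$. With an unknown baseline, the case $d=2$ remains open.

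Section 2 gives the model and the estimator, and Section 3 states the results. Section 4 contains examples and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. ESTIMATION PROCEDURE

### 2.1. Model setting

Let $\boldsymbol Z\in[0,1]^p$ be the baseline covariates and $W(\cdot)$ the unobserved process. Given $(\boldsymbol Z,W)$, the failure time $T^U$ has hazard

$$\lambda(t\mid \boldsymbol Z,W)=\lambda_0(t)+g(\boldsymbol Z)+h_0(W(t)),\qquad g(\boldsymbol z)=\sum_{j=1}^p g_j(z_j),\tag{1}$$

where $g_j(0)=0$ and $\lambda_0,h_0\ge0$. The censoring time $T^C$ is conditionally independent of $T^U$, and

$$P(T^C\ge t\mid \boldsymbol Z,W)=G(t)\exp\Big\{-\int_0^t h_1(W(v))\,dv\Big\}$$

for a survival function $G$ and a function $h_1\ge0$. Censoring may thus be informative through $W$.

We observe $n$ independent copies of $\boldsymbol Z$, $T=T^U\wedge T^C$ and $\Delta=I(T^U\le T^C)$ over $[0,\tau]$. Put $Y(t)=I(T\ge t)$, $h=h_0+h_1$ and $S_0(t)=G(t)\exp\{-\int_0^t\lambda_0\}$. We assume $|g|\le M$, $h\le M$ and $S_0(\tau)>0$.

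The joint law of $\boldsymbol Z$ and $W(0)$ is unrestricted. Given these two variables, $W$ is a time-homogeneous Markov process whose transition law does not involve $\boldsymbol Z$. For a constant $\Gamma\ge2$, it is of one of the following types.

* **Dimension $d=0$.** The process is an irreducible reversible chain on at most $\Gamma$ states, with nonzero jump rates in $[\Gamma^{-1},\Gamma]$ and stationary law $\varpi$.
* **Dimension $d\ge1$.** The process is the reflecting diffusion on $[0,1]^d$ with generator $\mathcal Lf=\varpi^{-1}\nabla\cdot(\varpi\Sigma\nabla f)$, that is, with Dirichlet form $\int\nabla f^T\Sigma\nabla f\,\varpi$ on $H^1$. The stationary density $\varpi(w)$ and the eigenvalues of the symmetric matrix $\Sigma(w)$ lie in $[\Gamma^{-1},\Gamma]$.

The case $d=1$ covers every reflecting diffusion on $[0,1]$ with bounded drift and with volatility bounded above and away from zero.

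Write $u(t,w)=E[\exp\{-\int_0^t h(W(v))dv\}\mid W(0)=w]$. The model implies

$$E\{e^{tg(\boldsymbol Z)}Y(t)\mid \boldsymbol Z\}=S_0(t)\,E\{u(t,W(0))\mid \boldsymbol Z\}.\tag{2}$$

For constants $\kappa,B>0$, let $\mathcal F$ be the class of functions on $[\tau/2,\infty)$ of the form

$$F(t)=\sum_{k\ge0}c_ke^{-x_k(t-\tau/2)},\qquad x_0=0,\quad c_0\ge B^{-1},\quad \sum_k|c_k|\le B,\quad x_k\ge\kappa k^{2/d}.\tag{3}$$

For $d=0$, the last requirement means that there are at most $\Gamma$ terms and that $x_k\ge\kappa$ for $k\ge1$.

**Proposition 1** *(Identifiability)*

*(i) There are constants $\kappa=\kappa(d,\Gamma,M)$ and $B=B(d,\Gamma,M,\tau)$ with the following property. For each hidden process and each $h$ as above, there is $\theta\in[0,M]$ such that every initial law $\mu$ satisfies*

$$\int u(t,w)\,\mu(dw)=e^{-\theta(t-\tau/2)}F_\mu(t),\qquad t\ge\tau/2,$$

*for some $F_\mu\in\mathcal F$.*

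*(ii) Suppose two models of this section, with effects $g$ and $\tilde g$, give the same law to $(\boldsymbol Z,\{Y(t):t\le\tau\})$. Then $g(\boldsymbol Z)-\tilde g(\boldsymbol Z)$ is almost surely constant. If $\boldsymbol Z$ has a positive density and the components are continuous, then $g_j=\tilde g_j$ for all $j$.*

### 2.2. Sieve estimation

The law of $W(0)$ given $\boldsymbol Z$ is an arbitrary function of $p$ variables, and we do not estimate it. Instead we use the fact that Proposition 1(i) applies to the law of $W(0)$ given $\boldsymbol Z\in A$, for every set $A$ of positive probability.

Let $\mathcal G_n$ be a finite sieve of functions bounded by $M$. For $0\le k\le\log_2n$, divide $[-2M,2M]$ dyadically into $2^k$ equal intervals, called intervals of level $k$. A *cell* is a set $\{\boldsymbol z:f(\boldsymbol z)-f'(\boldsymbol z)\in J\}$, where $f,f'\in\mathcal G_n$ and $J$ is one of these intervals. For a cell $A$ containing $n_A\ge1$ observations, define

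$$\hat H_{f,A}(t)=\frac1{n_A}\sum_{i:\boldsymbol Z_i\in A}e^{tf(\boldsymbol Z_i)}Y_i(t).$$

When $f=g$, the ratio of two such curves estimates a ratio of two members of $\mathcal F$. We measure the departure from this form by

$$L(f;A,A')=\inf_{F,F'\in\mathcal F}\big\|\hat H_{f,A}F'-\hat H_{f,A'}F\big\|.\tag{4}$$

Here $\|\cdot\|$ is the supremum norm on $[\tau/2,\tau]$, and primes are labels, not derivatives. The estimator $\hat g$ minimizes over $\mathcal G_n$ the objective function

$$Q(f)=\max_{A,A'}\Big(\frac{n_A\wedge n_{A'}}n\Big)^{1/2}L(f;A,A'),\tag{5}$$

where the maximum is over cells that contain observations. The exponential weights are borrowed from structural survival models (Martinussen et al., 2017). Comparing candidates on sets defined by their differences goes back to Yatracos (1985).

If $S_0$ is known, we may replace (4) by

$$\inf_{\theta\in[0,M]}\ \inf_{F,F'\in\mathcal F}\ \max\Big\{\|\hat H_{f,A}-S_0e^{-\theta(t-\tau/2)}F\|,\ \|\hat H_{f,A'}-S_0e^{-\theta(t-\tau/2)}F'\|\Big\}.\tag{6}$$

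### 2.3. Selection rule

For a function on $[0,1]$, let $\|\cdot\|_{(0)}$ and $\|\cdot\|_{(1)}$ be its $L^2$-distances from the constants and from the affine functions. Given an additive sieve and a threshold $\lambda_n$, we proceed as follows.

Step 1. Minimize (5) to obtain $\hat g=\sum_j\hat g_j$.

Step 2. Label $Z_j$ unimportant if $\|\hat g_j\|_{(0)}\le\lambda_n$, nonlinear if $\|\hat g_j\|_{(1)}>\lambda_n$, and linear otherwise.

Step 3. Estimate the slope of a linear effect by $\hat\beta_j=12\int_0^1(z-1/2)\hat g_j(z)\,dz$.

## 3. ASYMPTOTIC PROPERTIES

Let $\operatorname{sd}(f)$ denote the standard deviation of $f(\boldsymbol Z)$ for a new draw of $\boldsymbol Z$. We use three conditions.

**Condition 1** The model of Section 2.1 holds with fixed $d,\Gamma,M,\tau$, and $S_0(\tau)\ge\alpha_0$ for a fixed $\alpha_0>0$. The class $\mathcal F$ is formed with the constants of Proposition 1.

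**Condition 2** For a sequence $r_n\to0$, we have $\min_{f\in\mathcal G_n}\|f-g\|_\infty\le r_n$ and $\log(n|\mathcal G_n|)\le nr_n^2$.

**Condition 3** The function $g$ and the members of $\mathcal G_n$ are additive, with at most $s$ nonzero components. For some $\rho=\rho_n>0$, every bounded additive $f$ with at most $2s$ nonzero components satisfies $\operatorname{sd}(f)\ge\rho\max_j\|f_j\|_{(0)}$.

Suppose that $g$ has at most $s$ nonzero components, all in a fixed Hölder ball of smoothness $\varsigma$. By Theorem 2.7.1 of van der Vaart & Wellner (1996), the class of such functions bounded by $M$ has an $r$-net of log-cardinality at most $s\log(ep)+Cs(s/r)^{1/\varsigma}$. Hence Condition 2 holds with

$$r_n\asymp\Big\{\frac{s\log(ep)}n\Big\}^{1/2}+s\,n^{-\varsigma/(2\varsigma+1)},\tag{7}$$

provided this tends to zero. The first term is the usual price of selection. The second is the rate stated by Liu et al. (2021), at their best choice of knots, for the model without $W$. Condition 3 is a restricted eigenvalue condition. It holds, for instance, for independent covariates with densities at least $\rho^2$.

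**Theorem 1.** *(Rates of convergence) Suppose that Conditions 1 and 2 hold. For all large $n$, with probability at least $1-1/n$, we have $\operatorname{sd}(\hat g-g)\le e_n$, where $e_n$ is as follows.*

*(i) If $d=0$, then $e_n=Cr_n\{\log(1/r_n)\}^{1/2}$.*

*(ii) If $d=1$, then $e_n=Cr_n^a$. The exponent $a$ is positive for every $\tau>0$ and satisfies $a\ge1-C_0/\tau^2$, where $C_0$ depends only on $\Gamma$ and $M$.*

*(iii) If $d\ge2$, then $e_n=C\exp[-c\{\log(1/r_n)\}^{d/(2d-1)}]$.*

*(iv) If $d=2$, $S_0$ is known and (6) is used, then the conclusion of (ii) holds.*

*The positive constants $C,c,a$ depend only on $d,\Gamma,M,\tau,\alpha_0$.*

The follow-up period is fixed in this theorem. The bounds are uniform over the hidden dynamics and over all joint laws of $\boldsymbol Z$ and $W(0)$.

**Theorem 2.** *(Consistency of model pursuit) Suppose that Conditions 1–3 hold and $\lambda_n\ge e_n/\rho$. For all large $n$, with probability at least $1-1/n$:*

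*(i) every $Z_j$ with $g_j=0$ is labelled unimportant;*

*(ii) no $Z_j$ with $g_j(z)=\beta_jz$ is labelled nonlinear, and $|\hat\beta_j-\beta_j|\le\sqrt{12}\,e_n/\rho$ for these $j$;*

*(iii) all $p$ labels are correct, provided $\|g_j\|_{(0)}>2\lambda_n$ for each nonzero component and $\|g_j\|_{(1)}>2\lambda_n$ for each nonlinear component.*

For $d\le1$ and the sieve in (7), Theorem 2 permits $\log p=n^\alpha$ with any $\alpha<1$. It also permits $s$, $1/\rho$ and the inverse signal strength to grow like sufficiently small powers of $n$. The next result shows that such signals cannot be detected uniformly once $d\ge3$.

**Theorem 3.** *(No polynomial rate for $d\ge3$) Fix $d\ge3$, $\Gamma\ge2$, $M>0$ and $\tau>0$. Let $\boldsymbol Z$ be uniform on $[0,1]^p$, $\lambda_0=0$ and $T^C=\tau$. There is a sequence $b_n\to0$, with $b_n=n^{-o(1)}$, for which the following holds for all large $n$.*

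*Given measurable functions $g^0$ and $\varphi$ with values in $[0,M/2]$ and $[0,1]$, there are two models with a hidden diffusion of dimension $d$ and effects*

$$g=g^0\qquad\text{and}\qquad g=g^0+b_n\varphi(z_1),$$

*whose laws for the $n$ observations are within total variation distance $2/n$. If $d\ge8$ and $d'=\lfloor d/4\rfloor$, one may take*

$$b_n\ge\exp\{-C(\log n)^{d'/(2d'-1)}\log\log n\}.$$

Taking $\varphi$ linear rules out uniform polynomial rates for estimation and selection. Taking $g^0$ linear and $\varphi$ smooth and nonlinear does the same for structure identification. These conclusions hold even when $p=1$ and $S_0$ is known.

When $r_n$ is polynomially small and $d\ge8$, Theorems 1 and 3 place the optimal error at $\exp\{-(\log n)^\gamma\}$, with $\gamma$ asymptotically between $\frac12+\frac1{4d-2}$ and $\frac12+\frac1{4d'-2}$.

## 4. EXAMPLES

**Example 1** (A spurious effect). Let $d=1$, $\Sigma=1$ and $\varpi\propto\psi^2$, where $\psi(w)=1+\eta\cos\pi w$ for a small $\eta>0$. Take $h_0(w)=M/2+\pi^2\eta\cos(\pi w)/\psi(w)$, $h_1=0$ and $g=0$. Let $Z_1=W(0)$ be uniform. The calculation leading to (A.7) shows that the hazard given $Z_1=z$ is

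$$\lambda_0(t)+\frac M2+\frac{\pi^2\eta e^{-\pi^2t}\cos\pi z}{1+\eta e^{-\pi^2t}\cos\pi z}.$$

This is nonlinear and strictly decreasing in $z$ at every time. The population Lin–Ying pseudoscore for $Z_1$ at zero effect is therefore nonzero for every $\tau$. By Theorem 2, our rule labels $Z_1$ unimportant with probability tending to one.

**Example 2** (Treatment determined by the confounder). Let $Z_1=I\{W(0)\in A\}$ for an unknown set $A$ with $0<P(Z_1=1)<1$, and let $g=\beta z_1$. The two groups have disjoint hidden states at baseline. A grid of slopes with mesh $1/n$ gives $r_n\asymp(\log n/n)^{1/2}$. Hence $\hat\beta-\beta$ is $O_p(n^{-1/2}\log n)$ for $d=0$ and $O_p\{(\log n/n)^{a/2}\}$ for $d=1$.

**Example 3** (Mixing cannot simply be dropped). If $W$ is constant in time and $Z_1=W(0)$, the data depend on $g_1$ and $h_0$ only through their sum.

## 5. DISCUSSION

Under the assumptions of Section 2.1, a baseline covariate has an effect that persists, while its association with the hidden process decays as a sum of exponentials. For a finite chain or a one-dimensional diffusion, the decay rates are sparse enough for the two parts to be separated at a polynomial rate on any fixed interval. From dimension three they can be dense enough to imitate a constant effect of size $n^{-o(1)}$.

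The results concern what is statistically possible. The search in (5) is not computationally efficient, and we report no numerical study. The exponent $a$ may be small when follow-up is short relative to the mixing time. Unlike Liu et al. (2021), we do not allow time-dependent observed covariates or censoring that depends directly on covariates. We have not determined the best exponent for $d=1$, or whether a polynomial rate exists for $d=2$ with an unknown baseline.

## APPENDIX

The letters $C$ and $c$ denote positive constants that depend only on the fixed constants of the statement being proved.

**Proof of Proposition 1.**

(i) For each $t>0$, the transition density of $W$ with respect to $\varpi$ lies between two positive constants depending only on $t,d,\Gamma$. For a chain, this follows by considering a shortest path between two states. For a diffusion, it follows from the two-sided Gaussian bounds for strongly local Dirichlet forms that satisfy volume doubling and a Poincaré inequality (Sturm, 1996; see Gyrya & Saloff-Coste, 2011, for reflecting kernels). Both hypotheses hold on the cube with constants depending only on $d$ and $\Gamma$.

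Define $K_tf(w)=E_w[f(W(t))\exp\{-\int_0^th(W(v))dv\}]$. This semigroup is self-adjoint on $L^2(\varpi)$. Since $0\le h\le M$, its kernel $k_t$ satisfies $C_t^{-1}\le k_t\le C_t$, with $C_t$ depending only on $t,d,\Gamma,M$. It therefore has an orthonormal eigenbasis $\phi_k$ with eigenvalues $e^{-\theta_kt}$, where $\theta_0\le\theta_1\le\cdots$ and $0\le\theta_0\le M$.

Positivity of the kernel allows us to take $\phi_0\ge0$. The identity $\phi_0=e^{\theta_0}K_1\phi_0$ then gives $\sup\phi_0/\inf\phi_0\le C_1^2$, and hence $\phi_0\ge C_1^{-2}$.

Put $x_k=\theta_k-\theta_0$. The Markov kernel with density $e^{\theta_0}k_1(w,w')\phi_0(w')/\phi_0(w)$ dominates $C_1^{-3}\varpi$, so it contracts oscillations by the factor $1-C_1^{-3}$. For $k\ge1$, it has the bounded nonconstant eigenfunction $\phi_k/\phi_0$ with eigenvalue $e^{-x_k}$. Thus $x_k\ge C_1^{-3}$.

For $d\ge1$, the min–max principle bounds $\theta_k$ below by $\Gamma^{-3}$ times the $k$th Neumann eigenvalue of the cube, which is at least $ck^{2/d}$. Therefore

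$$x_k\ge\max\{C_1^{-3},\ c\Gamma^{-3}k^{2/d}-M\}\ge\kappa k^{2/d}\qquad(k\ge1),$$

with $\kappa$ independent of $\tau$.

The measure $\mu K_{\tau/2}$ has a density $q$ between $C_{\tau/2}^{-1}$ and $C_{\tau/2}$. For $t\ge\tau/2$,

$$\int u(t,w)\mu(dw)=\langle q,K_{t-\tau/2}1\rangle=e^{-\theta_0(t-\tau/2)}\sum_k\langle q,\phi_k\rangle\langle\phi_k,1\rangle e^{-x_k(t-\tau/2)}.$$

By the Cauchy–Schwarz inequality, the absolute values of the coefficients sum to at most $C_{\tau/2}$. The leading coefficient is at least $C_{\tau/2}^{-1}C_1^{-4}$. This proves (i) with $\theta=\theta_0$.

(ii) Let $\delta=g-\tilde g$. Apply (2) and part (i) to both models, and cross-multiply to remove the factors that do not depend on the covariates. For almost all $\boldsymbol z,\boldsymbol z'$, we obtain

$$e^{-t\delta(\boldsymbol z)}F_{\boldsymbol z}(t)\tilde F_{\boldsymbol z'}(t)=e^{-t\delta(\boldsymbol z')}F_{\boldsymbol z'}(t)\tilde F_{\boldsymbol z}(t),\qquad \tau/2\le t\le\tau.$$

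Both sides are analytic on $(\tau/2,\infty)$, so the identity holds there. Each of the four series has a positive limit as $t\to\infty$. Hence $\delta(\boldsymbol z)=\delta(\boldsymbol z')$.

Under the additional assumptions, $\delta$ is constant on the cube and vanishes at the origin. Restricting it to the coordinate axes gives $g_j=\tilde g_j$. ■

The first lemma makes this argument quantitative. It uses Prony's device of annihilating exponentials by differences. The role of the growth of the exponents is familiar from Müntz theory and from control of the heat equation (Fattorini & Russell, 1971; Borwein & Erdélyi, 1997).

**Lemma A.1** *Let*

$$D(t)=c_0+c_*e^{-bt}+\sum_{j\ge1}c_je^{-y_jt},$$

*where $0\le b\le B$, $|c_0|\ge B^{-1}$, $|c_0|+|c_*|+\sum_{j\ge1}|c_j|\le B$, and $y_j\ge\kappa j^{1/\nu}$ for some $\nu\ge1$. Suppose that $|D|\le\epsilon$ on $[0,t_1]$, where $0<\epsilon<1$, and put $\ell=\log(1/\epsilon)$. Then:*

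*(a) $b\le C\exp\{-c\ell^{\nu/(2\nu-1)}\}$;*

*(b) if $\nu=1$, then $b\le C\epsilon^{1-10/(\kappa t_1)^2}$;*

*(c) if the sum has at most a fixed number of terms, then $b\le C\epsilon$.*

*Proof.* Fix $\eta>0$, $t_0\ge0$ and an integer $K\ge1$. Let $\mathsf S$ be the shift $\mathsf Sf(t)=f(t+\eta)$, and set

$$\Pi=(\mathsf S-e^{-b\eta})\prod_{1\le j<K}\frac{\mathsf S-e^{-y_j\eta}}{1-e^{-y_j\eta}}.$$

This operator annihilates $e^{-bt}$ and $e^{-y_jt}$ for $j<K$. It multiplies constants by $1-e^{-b\eta}\ge b\eta/(1+B\eta)$.

Moreover, $\Pi$ is a combination of shifts by at most $K\eta$. The absolute values of its coefficients sum to at most $2V$, where $V=\prod_{j<K}\coth(y_j\eta/2)$ satisfies

$$\log V\le\int_0^\infty\log\coth(\kappa\eta x^{1/\nu}/2)\,dx=I_\nu(\kappa\eta)^{-\nu}.\tag{A.1}$$

Here $I_\nu<\infty$ and $I_1=\pi^2/4$. Evaluating $\Pi D$ at $t_0$ gives

$$\frac{b\eta}{B(1+B\eta)}\le2V\Big\{\sup_{[0,\,t_0+K\eta]}|D|+Be^{-\kappa K^{1/\nu}t_0}\Big\}.\tag{A.2}$$

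The last term is absent if the sum has fewer than $K$ terms. Part (c) follows by choosing such a $K$, with $t_0=0$ and $\eta=t_1/K$.

For (b), take $t_0=t_1/2$, $K=\lceil2\ell/(\kappa t_1)\rceil$ and $\eta=t_1/(2K)$. The expression in braces is at most $(1+B)\epsilon$, and $\log V\le\pi^2\ell/(\kappa t_1)^2+C$. Hence $b\le C(1+\ell)\epsilon^{1-\pi^2/(\kappa t_1)^2}$, which implies (b).

For (a), note that $D$ is analytic and bounded by $B$ in the right half-plane. Remove the slit $[0,t_1]$ from this half-plane. The conformal map $t\mapsto(t^2-t_1^2)^{1/2}$ shows that the harmonic measure of the slit, seen from $x>t_1$, is $(2/\pi)\arcsin(t_1/x)\ge2t_1/(\pi x)$. The two-constants theorem gives

$$\sup_{[0,x]}|D|\le B\epsilon^{2t_1/(\pi x)},\qquad x\ge t_1.$$

Take $\eta=K^{-1/\nu}$, so that $\log V\le C'K$ by (A.1), and take $t_0=(C'+2)K^{1-1/\nu}/\kappa$. Then $t_0+K\eta\le CK^{1-1/\nu}$, and (A.2) yields

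$$b\le CK^{1/\nu}\big\{\exp(C'K-c\ell K^{1/\nu-1})+e^{-2K}\big\}.$$

For a sufficiently small $c'>0$, the choice $K=\lfloor c'\ell^{\nu/(2\nu-1)}\rfloor$ makes this at most $Ce^{-K}$. If that choice gives $K=0$, use $b\le B$. ■

**Lemma A.2** *Let $F_1,\dots,F_4\in\mathcal F$ and $0\le b\le4M$. If $\|F_1F_2-e^{-bt}F_3F_4\|\le\epsilon$ with $0<\epsilon<1$, then $b\le\omega(\epsilon)$, where*

$$\omega(\epsilon)=\begin{cases}C\epsilon,&d=0,\\ C\epsilon^{a_0},&d=1,\\ C\exp[-c\{\log(1/\epsilon)\}^{d/(2d-1)}],&d\ge2.\end{cases}$$

*Here $0<a_0<1$ and $a_0\ge1-1440/(\kappa\tau)^2$.*

*Proof.* Expand the difference as a function of $t-\tau/2$. The product $F_1F_2$ contributes a constant term of at least $B^{-2}$, and the second product contributes a leading term with exponent $b$. The absolute values of all coefficients sum to at most $2B^2$.

Let $d\ge1$. The remaining exponents are at least $\kappa$. For $x\ge\kappa$, each product contributes at most $\{1+(x/\kappa)^{d/2}\}^2-1\le3(x/\kappa)^d$ of them in $[0,x]$. Arranged in increasing order, they therefore satisfy $y_j\ge(\kappa/6)j^{1/d}$.

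Apply Lemma A.1(a) with $\nu=d$ and $t_1=\tau/2$. For $d=1$, use the better of (a) and (b). For $d=0$, there are at most $2\Gamma^2$ remaining exponents, each at least $\kappa$, and (c) applies. ■

**Lemma A.3** *Let $H_A(t)=E\{e^{tg(\boldsymbol Z)}Y(t)\mid\boldsymbol Z\in A\}$. Under Conditions 1 and 2, for large $n$, the following hold simultaneously with probability at least $1-1/n$:*

*(a) $(n_A/n)^{1/2}\|\hat H_{g,A}-H_A\|\le Cr_n$ for every cell with $n_A\ge1$;*

*(b) $n_A\ge nP(\boldsymbol Z\in A)/2$ for every cell with $P(\boldsymbol Z\in A)\ge32r_n^2$.*

*Proof.* There are at most $2n|\mathcal G_n|^2$ cells. By Chernoff's bound, (b) fails for a given cell with probability at most $e^{-4nr_n^2}\le(n|\mathcal G_n|)^{-4}$.

For (a), fix $A$ and condition on which observations fall in it. For those observations, the functions $t\mapsto e^{t\{g(\boldsymbol Z_i)-M\}}Y_i(t)$ are independent, identically distributed and nonincreasing, with values in $[0,1]$.

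The usual Glivenko–Cantelli bracketing bounds the uniform deviation of their average by $1/n$ plus the largest of at most $4n$ deviations, taken at fixed points or as right limits at those points. By Hoeffding's inequality, each of these exceeds $2r_n(n/n_A)^{1/2}$ with probability at most $2(n|\mathcal G_n|)^{-8}$. Since $1/n\le r_n$, a union bound completes the proof. ■

The last two lemmas serve the lower bound. Put $m=\lceil10\log n\rceil$ and $R=40\pi^2\tau m$.

**Lemma A.4** *Let $1\le k_0\le m/2$. For $k_0\le l\le m$, let $y_l\in[l,l+1/2]$ and $x_l=\pi^2y_l^2/R$. Let $\vartheta$ be the density of a sum of independent exponential variables with rates $x_{k_0},\dots,x_m$. Then $\int_0^\tau\vartheta\le n^{-2}$, and*

$$\vartheta(t)=\sum_{l=k_0}^mw_lx_le^{-x_lt}\qquad\text{with}\qquad |w_l|\le2(em)^3(em/k_0)^{2k_0}.$$

*Proof.* All rates are at most $y=m/(10\tau)$. Markov's inequality gives

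$$\int_0^\tau\vartheta\le e^{y\tau}\prod_l\frac{x_l}{x_l+y}\le e^{m/10}2^{-m/2}\le n^{-2}.$$

Partial fractions give $w_k=\prod_{l\ne k}y_l^2/(y_l^2-y_k^2)$. We have $y_l^2\le l^2e^{1/l}$, $y_l+y_k\ge l+k$ and $|y_l-y_k|\ge|l-k|e^{-1/|l-k|}$. Thus

$$|w_k|\le(em)^3\prod_{k_0\le l\le m,\ l\ne k}\frac{l^2}{|l^2-k^2|}.$$

The same product over $1\le l\le m$, $l\ne k$, equals $2(m!)^2/\{(m-k)!(m+k)!\}\le2$. Deleting the factors with $l<k_0$ multiplies it by at most $\prod_{l<k_0}m^2/l^2\le(em/k_0)^{2k_0}$. ■

**Lemma A.5** *For large $n$, there are $\sigma_1,\dots,\sigma_d\in[1,2]$ such that the set $\{\sum_i\sigma_ia_i^2:\boldsymbol a\in\mathbb Z^d\}$ meets every interval*

$$[\,l^2/R,\ (l+1/2)^2/R\,],\qquad k_0\le l\le m,\tag{A.3}$$

*in each of the following cases:*

*(a) $d\ge3$ and $k_0=\lceil\eta m\rceil$, for any fixed $\eta\in(0,1/4)$;*

*(b) $d\ge8$ and $k_0=d'q^{d'}$, where $d'=\lfloor d/4\rfloor$ and $q=\lceil R^{1/(2d'-1)}\rceil$.*

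*Proof.* Each interval has length at least $k_0/R$. For coordinates not used below, take $\sigma_i=1$ and $a_i=0$.

(a) We use the following theorem (Duke, 1988; Duke & Schulze-Pillot, 1990). As $I\to\infty$ through the integers congruent to 1 modulo 4, the points $\boldsymbol a/\sqrt I$, with $\boldsymbol a\in\mathbb Z^3$ and $|\boldsymbol a|^2=I$, become equidistributed on the unit sphere. In particular, for all sufficiently large such $I$, the numbers $a_3^2/I$ meet every subinterval of $[0,1]$ of a given positive length.

Put $N=k_0^2/(2R)$, which tends to infinity, and take $(\sigma_1,\sigma_2,\sigma_3)=(1,1,1+5/N)$. An interval (A.3) contains $[x,x+\zeta]$, where $x=l^2/R\in[2N,2N/\eta^2]$ and $\zeta=\min\{1,\eta/(40\pi^2\tau)\}$. Choose $I\equiv1\pmod4$ in $(x-4,x]$. For $|\boldsymbol a|^2=I$,

$$\sum_i\sigma_ia_i^2=I+\frac{5I}N\cdot\frac{a_3^2}I,\qquad 5\le\frac{5I}N\le\frac{10}{\eta^2}.$$

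This value lies in $[x,x+\zeta]$ whenever $a_3^2/I$ lies in a certain subinterval of $[0,1]$ of length at least $\zeta\eta^2/10$. That length is fixed and $I\ge N$, so the theorem applies uniformly in $l$.

(b) Assign the values $1,1+q^{-1},\dots,1+q^{1-d'}$ to $d'$ groups of four coordinates. By Lagrange's four-square theorem, the set contains $n_0+\sum_{i=1}^{d'-1}n_i(1+q^{-i})$ for all nonnegative integers $n_i$.

Every multiple of $q^{1-d'}$ that is at least $d'q$ has this form: take $n_1,\dots,n_{d'-1}$ to be the base-$q$ digits of its fractional part. Since $R\le q^{2d'-1}$, we have $k_0^2/R\ge d'q$ and $k_0/R\ge q^{1-d'}$. Hence each interval (A.3) contains such a multiple. ■

**Proof of Theorem 1.** Write $r=r_n$ and work on the event of Lemma A.3. Choose $f^*\in\mathcal G_n$ with $\|f^*-g\|_\infty\le r$. Then $\|\hat H_{f^*,A}-\hat H_{g,A}\|\le Cr$.

By (2) and Proposition 1,

$$H_A(t)=S_0(t)e^{-\theta(t-\tau/2)}F_A(t)\ge\alpha_0e^{-M\tau},\qquad \tau/2\le t\le\tau,$$

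with $F_A\in\mathcal F$ and with $\theta$ not depending on $A$. Thus $H_AF_{A'}=H_{A'}F_A$. Lemma A.3(a) now gives

$$Q(\hat g)\le Q(f^*)\le Cr.\tag{A.4}$$

Put $\delta=\hat g-f^*$ and treat it as a fixed function. Call an interval $J$ of level $k$ *heavy* if $P\{\delta(\boldsymbol Z)\in J\}\ge32r^24^k$. Let $U_k$ be the union of the heavy intervals of level $k$. These sets decrease with $k$, and $U_0=[-2M,2M]$ for large $n$. We claim that, after enlarging the constant in $\omega$,

$$\operatorname{diam}(U_k)\le\omega(2^{-k}).\tag{A.5}$$

For bounded $k$ this is trivial, so let $\epsilon=2^{-k}$ be small. Take $v\ge v'$ in $U_k$. Let $A$ and $A'$ be the preimages under $\delta$ of the heavy intervals containing $v$ and $v'$. They are cells. Heaviness implies $r\le\epsilon$, and Lemma A.3(b) gives $n_A\wedge n_{A'}\ge16nr^2/\epsilon^2$.

Write $H=\hat H_{f^*,A}$ and $H'=\hat H_{f^*,A'}$. Then $\|H-H_A\|\le C\epsilon$, so $H\ge c$ on $[\tau/2,\tau]$. Since $|\delta-v|\le4M\epsilon$ on $A$, we also have $\|\hat H_{\hat g,A}-e^{tv}H\|\le C\epsilon$. The same holds for $A'$ and $v'$.

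Applying (A.4) to both $f^*$ and $\hat g$, we find $F_1,F_1',F_2,F_2'\in\mathcal F$ such that

$$\|HF_1'-H'F_1\|\le C\epsilon,\qquad \|e^{tv}HF_2'-e^{tv'}H'F_2\|\le C\epsilon.$$

Multiply the second difference by $F_1$ and subtract $e^{tv'}F_2$ times the first. This eliminates $H'$. Dividing by $e^{tv}H$ gives

$$\|F_1F_2'-e^{-(v-v')t}F_1'F_2\|\le C\epsilon.$$

Lemma A.2 proves (A.5).

The set $U_k$ contains at most $C2^k\omega(2^{-k})$ intervals of level $k+1$. Each of these that is not heavy has probability less than $32r^24^{k+1}$. Therefore

$$P\{\delta(\boldsymbol Z)\in U_k\setminus U_{k+1}\}\le Cr^28^k\omega(2^{-k}).$$

Fix $K\le\log_2n$, and choose $v_0$ in the smallest nonempty set among $U_0,\dots,U_K$. Then

$$\operatorname{sd}(\delta)^2\le E\{\delta(\boldsymbol Z)-v_0\}^2\le\omega(2^{-K})^2+Cr^2\sum_{k<K}8^k\omega(2^{-k})^3.\tag{A.6}$$

The following choices of $K$ are permitted because $r\ge n^{-1/2}$.

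* For $d=0$, take $2^{-K}\asymp r$. Then (A.6) is at most $Cr^2\log(1/r)$.
* For $d=1$, take $2^{-K}\asymp r^{2/(3-a_0)}$. Then (A.6) is at most $Cr^{2a}$, with $a=2a_0/(3-a_0)$. Here $1-a\le\frac32(1-a_0)\le2160/(\kappa\tau)^2$, and $\kappa$ does not depend on $\tau$.
* For $d\ge2$, take $2^{-K}\asymp r^{1/2}$. Then (A.6) is at most $C\omega(r^{1/2})^2+Cr^{1/2}$.

Since $\operatorname{sd}(\hat g-g)\le\operatorname{sd}(\delta)+r$, parts (i)–(iii) follow.

For (iv), the bound (A.4) holds for the loss (6) by the same argument. With $A,A',v,v'$ as above, let $\theta_1$ and $\theta_2$ be the values of $\theta$ in nearly optimal fits for $f^*$ and $\hat g$. Comparing the two fits on $A$, and using $S_0\ge\alpha_0$, gives

$$\big\|e^{tv}e^{-\theta_1(t-\tau/2)}F_1-e^{-\theta_2(t-\tau/2)}F_2\big\|\le C\epsilon$$

for some $F_1,F_2\in\mathcal F$.

Divide by the exponential factor with the larger growth rate. The result has the form in Lemma A.1 with $b=|v-\theta_1+\theta_2|$. No product of series occurs, so for $d=2$ the remaining exponents satisfy $y_j\ge\kappa j/2$. Hence $|v-\theta_1+\theta_2|\le C\epsilon^{a_0}$, with $a_0\in(0,1)$ and $a_0\ge1-160/(\kappa\tau)^2$.

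The same bound holds for $v'$, with the same $\theta_1$ and $\theta_2$. This gives (A.5) with $\omega(\epsilon)=C\epsilon^{a_0}$, and the argument for $d=1$ finishes the proof. ■

**Proof of Theorem 2.** On the event of Theorem 1, Condition 3 gives

$$\|\hat g_j-g_j\|_{(1)}\le\|\hat g_j-g_j\|_{(0)}\le e_n/\rho\le\lambda_n\qquad\text{for all }j.$$

The assertions about the labels follow from the triangle inequality for these two seminorms. If $g_j(z)=\beta_jz$, then $\hat\beta_j-\beta_j=12\int_0^1(z-1/2)(\hat g_j-g_j)\,dz$. The Cauchy–Schwarz inequality bounds its absolute value by $\sqrt{12}\,\|\hat g_j-g_j\|_{(0)}$. ■

**Proof of Theorem 3.** Take $k_0$ and $\sigma_1,\dots,\sigma_d$ from Lemma A.5. In both cases $k_0\le m/2$ for large $n$, and $k_0^2/R\to\infty$.

Let $\mathcal L_0=\sum_i\sigma_i\partial_i^2$. By that lemma, there are functions $\chi_l(w)=\prod_i\cos(\pi a_{li}w_i)$, $k_0\le l\le m$, with $\mathcal L_0\chi_l=-x_l\chi_l$ and with $x_l$ as in Lemma A.4. They are orthogonal to each other and to the constants in $L^2[0,1]^d$. They also satisfy $|\chi_l|\le1$ and $\int\chi_l^2\ge2^{-d}$. For large $n$, every $x_l$ is at least 2.

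We first construct the diffusion by a ground-state transformation. Put

$$\gamma_0=\frac{M\wedge1}{10\sum_lx_l}\ge cm^{-2},\qquad \psi=1+\gamma_0\sum_l\chi_l,$$

and take

$$\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_d),\qquad \varpi\propto\psi^2,\qquad h=h_0=\frac M2-\frac{\mathcal L_0\psi}\psi.$$

We have $|\psi-1|\le1/10$ and $|\mathcal L_0\psi|\le M/10$. Hence $1/2\le\varpi\le2$ and $0\le h\le M$, as Section 2.1 requires.

Direct differentiation gives $(\mathcal L-h)f=\psi^{-1}(\mathcal L_0-M/2)(\psi f)$. Thus $1/\psi$ and $\chi_l/\psi$ are eigenfunctions of $\mathcal L-h$, and they satisfy the reflecting boundary condition. Writing $1=(1+\gamma_0\sum_l\chi_l)/\psi$, we obtain

$$u(t,w)=\frac{e^{-Mt/2}}{\psi(w)}\Big\{1+\gamma_0\sum_le^{-x_lt}\chi_l(w)\Big\}.\tag{A.7}$$

In particular, the initial density $\psi$ gives $\int u(t,w)\psi(w)\,dw=e^{-Mt/2}$.

Next we construct initial laws that imitate an additional constant hazard. Set

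$$b_n=m^{-7}(em/k_0)^{-2k_0}.$$

Let $\vartheta$ and the coefficients $w_l$ be those of Lemma A.4. For $0\le\beta\le b_n$, define

$$N_\beta=\int_0^\infty e^{\beta v}\vartheta(v)\,dv\ge1,\qquad E_\beta(t)=\frac1{N_\beta}\int_0^t\{1-e^{-\beta(t-v)}\}\vartheta(v)\,dv.$$

The function $E_\beta$ is nondecreasing, with $E_\beta(0)=0$ and $E_\beta(\tau)\le n^{-2}$. Write its integral over $[0,t]$ as the integral over $[0,\infty)$ minus that over $[t,\infty)$. This gives

$$e^{-\beta t}+E_\beta(t)=\frac1{N_\beta}\Big\{1+\sum_l\frac{\beta w_l}{x_l-\beta}e^{-x_lt}\Big\}.\tag{A.8}$$

Define

$$\mu_\beta=\frac\psi{N_\beta}\Big(1+\sum_lv_l\chi_l\Big),\qquad v_l=\frac{\beta w_l}{(x_l-\beta)\gamma_0\int\chi_l^2}.$$

Lemma A.4 gives $\sum_l|v_l|\le Cb_nm^6(em/k_0)^{2k_0}=C/m$. Hence $\mu_\beta\ge0$ for large $n$. By (A.7), (A.8) and orthogonality,

$$\int u(t,w)\mu_\beta(w)\,dw=e^{-Mt/2}\{e^{-\beta t}+E_\beta(t)\}.$$

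Setting $t=0$ shows that $\mu_\beta$ is a probability density.

Now put $\beta=b_n\varphi(Z_1)$. In the first model, $g=g^0$ and $W(0)$ has conditional density $\mu_\beta$ given $\boldsymbol Z$. In the second, $g=g^0+b_n\varphi(z_1)$ and $W(0)$ has density $\psi$, independently of $\boldsymbol Z$.

Given $\boldsymbol Z$, the two survival functions differ by $e^{-\{g^0(\boldsymbol Z)+M/2\}t}E_\beta(t)$. This function has variation at most $2n^{-2}$ on $[0,\tau]$ and is at most $n^{-2}$ at $\tau$. The laws of one observation are therefore within total variation distance $2n^{-2}$, and the laws of the sample are within $2/n$.

Finally, $\log(1/b_n)=7\log m+2k_0\log(em/k_0)$. In case (a) of Lemma A.5, this is at most $\{20\eta\log(e/\eta)+o(1)\}\log n$. Letting $\eta$ decrease to zero sufficiently slowly gives $b_n=n^{-o(1)}$. In case (b), we have $k_0\le C(\log n)^{d'/(2d'-1)}$, which gives the stated bound. ■
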